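\documentclass[conference,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[ruled,vlined]{algorithm2e}
\usepackage{cite}
\def\R{{\mathbb R}}
\def\Z{{\mathbb Z}}
\def\E{{\mathbb E}}
\def\cF{{\mathcal F}}
\def\cE{{\mathcal E}}
\DeclareMathOperator{\Var}{Var}
\newcommand{\norm}[1]{\|#1\|}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{prop}{Proposition}
\newtheorem{corollary}{Corollary}

\begin{document}
\title{The Complexity of Sampling from Smooth Log-Concave Lattice Distributions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We determine how wide a strongly log-concave density $e^{-\varphi}$ must be for its restriction to $\Z^d$ to be efficiently samplable. Suppose that $\varphi$ is $m$-strongly convex and that its derivative of order $j$ is $O(\sigma^{-j})$ for $2\le j\le k$, where $\sigma$ exceeds a constant. Put $\cE=d\min\{\sigma^{-k},\sigma^{-2k}/m\}$. We show that the nearest-neighbour Metropolis chain mixes in $\mathrm{poly}(d,1/m)\,e^{O(\cE)}$ steps. We also show that every algorithm needs $e^{\Omega(\cE)}$ queries, even if it can draw exact samples from the continuous density. For a bounded condition number, the threshold for polynomial complexity is therefore $\sigma\asymp(d/\log d)^{1/(2k-2)}$. For analytic potentials it is $\sigma\asymp\log d$, unless $\mathrm{NP}=\mathrm{RP}$. The main tool is a Pr\'ekopa--Leindler inequality for lattice sums whose error is roughly the square of the error of the corresponding quadrature rule.
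\end{abstract}

\section{Introduction}
A density $f$ on $\R^d$ induces a distribution on a lattice $\Lambda=B\Z^d$, in which each point has mass proportional to the value of $f$. When $f$ is Gaussian, sampling from this distribution is a basic operation in cryptography and coding. It takes polynomial time once the width of $f$ exceeds the lengths of the basis vectors by a factor of order $\sqrt{\log d}$ \cite{Klein,GPV,BLPRS}, and Markov chain Monte Carlo (MCMC) methods are also available \cite{WL}. Other densities arise, for example, in secure communication \cite{VKT}, and much less is known about them.

George and Kashyap \cite{GK} gave an MCMC sampler for a general $f$. Write $f(Bx)\propto e^{-\varphi(x)}$. Their chain draws proposals from this continuous density and rounds its output. If $\nabla\varphi$ is $L$-Lipschitz, the chain is uniformly ergodic, with a bound on the number of iterations that contains the factor $e^{dL/8}$. In terms of the width $\sigma=L^{-1/2}$, this guarantee is polynomial only when $\sigma$ is at least of order $\sqrt{d/\log d}$. Their simulations also deteriorate with the dimension, and they suggest updating only a few coordinates at a time when $d$ is large. This leaves open whether the gap between $\sqrt{\log d}$ and $\sqrt{d/\log d}$ belongs to the method or to the problem. The question is most pointed for strongly convex $\varphi$, since continuous sampling is then easy \cite{DCWY} and any difficulty must come from the lattice.

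This paper answers the question. For strongly convex potentials with bounded condition number, the width needed for polynomial complexity has the following order.
\begin{center}
\begin{tabular}{l|l}
Regularity of $\varphi$ at scale $\sigma$ & Threshold for $\sigma$\\ \hline
two bounded derivatives & $(d/\log d)^{1/2}$\\
three bounded derivatives & $(d/\log d)^{1/4}$\\
$k$ bounded derivatives & $(d/\log d)^{1/(2k-2)}$\\
analytic & $\log d$
\end{tabular}
\end{center}
A single algorithm, the Metropolis chain that changes one coordinate by $\pm1$, attains all of these thresholds. The lower bounds are unconditional query bounds, except in the last row, which assumes $\mathrm{NP}\ne\mathrm{RP}$.

We now explain the exponent informally. Shifting the lattice by $v$ changes the logarithm of a lattice sum by at most about $\sigma^{-k}\norm{v}_1$. This is the analogue of the smoothing property of Gaussians \cite{MR}. Adding these errors over the coordinates suggests a cost of $\exp(d\sigma^{-k})$. However, strong convexity charges $m\norm{v}^2$ for the same displacement, and the difference of the two terms is $O(d\sigma^{-2k}/m)$. To use this observation we need to know that summation over the lattice preserves log-concavity up to an error of this smaller order. That is the content of our Pr\'ekopa--Leindler inequality. We then show that the same inequality yields isoperimetry for arbitrary subsets of $\Z^d$.

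Earlier work on grids compares discrete and continuous measures directly. Applegate and Kannan \cite{AK} take the grid so fine that the density varies by a bounded factor on each cell. Kannan and Vempala \cite{KV} round continuous samples from a polytope that contains a large ball. On the hypercube, concentration and rapid mixing are known under conditions on multilinear extensions \cite{ES,AJKPV}; our hypotheses concern the given potential on $\R^d$. The discrete Pr\'ekopa--Leindler inequalities of \cite{KL,HKS} hold for arbitrary functions, but they round the midpoint, which we cannot afford. Our proof borrows two general ideas: tensorization of a one-dimensional inequality, as in \cite{Maurey}, and decomposition of a discrete measure by Gaussian convolution, as in \cite{BB}. Periodic perturbations of Gaussians were used in \cite{LST} as hard instances for particular continuous samplers.

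\subsection{Organization of the Paper}
Section~\ref{prelim} defines the class of potentials and collects known tools. Section~\ref{upper} presents the algorithm and proves the mixing bound, Theorem~\ref{main}. Section~\ref{lower} proves the query lower bound, Theorem~\ref{query}, and the hardness result, Theorem~\ref{np}. Section~\ref{discussion} derives the thresholds and notes the limits of the results. Some one-dimensional estimates are proved in Appendix~\ref{app}.

\section{Preliminaries}\label{prelim}
\subsection{Notations}
We write $\norm{\cdot}$ for the Euclidean norm, $a\wedge b$ for $\min\{a,b\}$, and $a_+$ for $\max\{a,0\}$. The derivative of order $j$ in direction $u$ is $\partial_u^j$. The integral of $g$ against a measure $\nu$ is $\nu(g)$. The letters $C$ and $c$ denote positive absolute constants that may change from line to line, while $C_k$ and $c_k$ may depend on $k$. Logarithms are natural.

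\subsection{Lattice Distributions}
As in \cite{GK}, the map $z\mapsto Bz$ reduces the problem to the integer lattice. Our target and the associated continuous density are
\begin{equation*}
P(z)\propto e^{-\varphi(z)}\quad(z\in\Z^d),\qquad \pi(x)\propto e^{-\varphi(x)}\quad(x\in\R^d).
\end{equation*}

\begin{definition}
Let $k\ge2$, $\sigma\ge1$, $L=\sigma^{-2}$ and $0<m\le L$. The class $\cF_k(\sigma,m)$ consists of all $\varphi\in C^k(\R^d)$ such that, at every point and for every unit vector $u$,
\begin{equation*}
m\le\partial_u^2\varphi\le L,\qquad |\partial_u^j\varphi|\le j!\,\sigma^{-j}\quad(3\le j\le k).
\end{equation*}
The \emph{analytic class} is $\cF_\infty(\sigma,m)=\bigcap_k\cF_k(\sigma,m)$.
\end{definition}

If $-\log f\in\cF_k(\tau,m_0)$ and the singular values of $B$ lie in $[b_-,b_+]$ with $b_+\le\tau$, then $\varphi\in\cF_k(\tau/b_+,m_0b_-^2)$. Our bounds are expressed through
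\begin{equation}\label{exponent}
\cE_k=d\left(\sigma^{-k}\wedge\frac{\sigma^{-2k}}{m}\right)\quad(k<\infty),\qquad \cE_\infty=d\,e^{-c_*\sigma},
\end{equation}
where $c_*>0$ is an absolute constant fixed in the proof of Theorem~\ref{main}.

\subsection{Convergence to stationarity}
For a chain with kernel $Q$ and stationary distribution $P$, let $t_{\rm mix}(\epsilon;z)$ be the least $t$ with $\norm{Q^t(z,\cdot)-P}_{TV}<\epsilon$. The \emph{conductance} $\Phi$ is the infimum of $P(S)^{-1}\sum_{z\in S}P(z)Q(z,S^c)$ over the sets with $0<P(S)\le\frac12$.

\begin{theorem}[Cheeger's inequality; see \cite{LSok}]\label{cheeger}
If the chain is reversible and $Q(z,z)\ge\frac12$ for all $z$, then $\norm{Q^t(z,\cdot)-P}_{TV}\le P(z)^{-1/2}(1-\Phi^2/8)^t$.
\end{theorem}

A \emph{cut edge} of $S\subseteq\Z^d$ is a pair $z\in S$, $z'\notin S$ with $\norm{z-z'}=1$. Its weight under a measure $\nu$ is $\nu(z)\wedge\nu(z')$. We write $\partial_\nu(S)$ for the total weight of the cut edges.

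\subsection{Tools from convexity}
\begin{theorem}[Localization lemma \cite{LS}]\label{loc}
Let $g_1,g_2$ be lower semicontinuous integrable functions on $\R^d$ with positive integrals. Then there are $x,y\in\R^d$ and an affine function $\ell\ge0$ on $[0,1]$ such that $\int_0^1\ell(t)^{d-1}g_i((1-t)x+ty)\,dt>0$ for $i=1,2$.
\end{theorem}

\begin{theorem}[\cite{BL,HS}]\label{bl}
Let $\mu$ be a probability measure on an interval with density proportional to $e^{-V-\zeta}$, where $V$ is $\lambda$-strongly convex and $0\le\zeta\le b$. Then $\Var_\mu(g)\le\lambda^{-1}e^{b}\mu(g'^2)$ for every Lipschitz function $g$.
\end{theorem}

We also need two elementary facts. The first is classical; see \cite{NN}.

\begin{lemma}\label{elem}
(i) If $h:\R\to\R$ is continuous and $2h(x)\le h(x+v)+h(x-v)+2b$ for all $x,v$, then $g\le h\le g+2b$ for some convex function $g$.

(ii) Let $q(n)=e^{-g(n)}$ on $\Z$, where $g$ is $s^{-2}$-strongly convex and $s\ge1$. If $T\subseteq\Z$ omits some mode of $q$, then $q(T)\le3s\,\partial_q(T)$.
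\end{lemma}
\begin{IEEEproof}
(i) On a compact interval, let $D$ be the largest excess of $h$ over its chord. Apply the hypothesis at a point $x$ attaining $D$, with $x+v$ the nearer endpoint. This gives $2D\le D+2b$. Hence the convex envelope of $h$, which is the pointwise infimum of its chords, is at least $h-2b$.

(ii) Let $n$ be the first point of $T$ to the right of the omitted mode, if there is one. The edge $\{n-1,n\}$ is cut and has weight $q(n)$. Also $\sum_{j\ge0}q(n+j)\le q(n)\sum_{j\ge0}e^{-j^2/2s^2}\le3s\,q(n)$. The same argument applies on the left.
\end{IEEEproof}

\section{The Nearest-Neighbour Metropolis Algorithm}\label{upper}
Algorithm~\ref{alg} uses only the values of $\varphi$ on $\Z^d$. Its transitions do not depend on $k$, $\sigma$ or $m$.

\begin{algorithm}
\caption{Nearest-Neighbour Metropolis}\label{alg}
\KwIn{$\varphi$, a starting point $z\in\Z^d$, a number of steps $t$}
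\KwOut{An approximate sample from $P$}
\For{$i=1,\ldots,t$}{
Choose $z'$ uniformly among the $2d$ neighbours of $z$\;
With probability $\frac12\big(1\wedge e^{\varphi(z)-\varphi(z')}\big)$, set $z\leftarrow z'$\;
}
Output $z$\;
\end{algorithm}

\begin{theorem}\label{main}
For each $k\in\{2,3,\ldots,\infty\}$ there are constants $\sigma_k$ and $C_k$ with the following property. If $\sigma\ge\sigma_k$ and $\varphi\in\cF_k(\sigma,m)$, then every $S\subseteq\Z^d$ satisfies
\begin{equation}\label{iso}
P(S)\wedge P(S^c)\le Cd^5m^{-1}e^{C_k\cE_k}\,\partial_P(S).
\end{equation}
Consequently, for $0<\epsilon<1$, Algorithm~\ref{alg} has
\begin{equation}\label{mix}
t_{\rm mix}(\epsilon;z)\le Cd^{12}m^{-2}e^{2C_k\cE_k}\log\frac{2}{\epsilon P(z)}.
\end{equation}
\end{theorem}

Strong convexity gives $\log(1/P(z))\le\varphi(z)-\min_{\R^d}\varphi+d\log(1+\sqrt{2\pi/m})$. This is $O(d\log(2/m))$ when $z$ is the rounded minimizer of $\varphi$.

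The proof uses an intermediate scale $s$. Until the final choice of parameters, $k\ge2$ and $N$ are integers such that
\begin{equation}\label{params}
N\ge2k,\qquad kN\le c_0\sigma^2,\qquad s=\sqrt N,
\end{equation}
where $c_0$ is a sufficiently small absolute constant. The two errors that we track are
\begin{equation}\label{errors}
\eta=32\left(k!\,(2/\sigma)^k+4^{-N}\right),\qquad \delta=\left(C_0kN/\sigma^2\right)^k,
\end{equation}
where $C_0$ is the absolute constant supplied by Lemma~\ref{pl1}. For fixed $k$ we will take $N$ of order $\log\sigma$, so that $\delta$ equals $\eta^2$ up to logarithmic factors.

A function $r\in C^k(\R)$ is \emph{admissible} if $0\le r''\le L$ and $|r^{(j)}|\le j!\,\sigma^{-j}$ for $3\le j\le k$. Adding an affine function preserves this property. A \emph{mixture} is a finite or convergent countable sum $\sum_ie^{-r_i}$ with all $r_i$ admissible. A \emph{window} is a function $\rho(x)=\prod_i\rho_i(x_i)$, where $\rho_i(t)$ is a positive multiple of $e^{-(t-y_i)^2/2s^2}$ for some $y_i\in\R$. We also regard $\rho$ as a measure on the integer lattice. When $\rho$ is applied to only some of the coordinates, we mean the product of the corresponding factors.

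\begin{lemma}\label{gauss}
(i) Let $\rho$ be the probability distribution proportional to $e^{-x^2/2s^2}$ on a translate of $\Z$. Then $\rho(x^2)\le2s^2$ and $\rho(e^{15x^2/32s^2})\le C$. Every polynomial $p$ of degree at most $k$ satisfies $\Var_\rho(p)\le4s^2\rho(p'^2)$.

(ii) If $A$ is a mixture with finitely many terms, then $\log A(x)+Lx^2/2$ is convex, and
\begin{equation*}
|A^{(k)}(x)|\le2\,k!\,(2/\sigma)^k\big(A(x+\sigma/2)+A(x-\sigma/2)\big).
\end{equation*}

(iii) If $r$ is admissible and $\rho$ is a one-dimensional window, then the function $t\mapsto\log\sum_{n\in\Z}\rho(n+t)e^{-r(n+t)}$ is $\eta$-Lipschitz.
\end{lemma}

The proof is in Appendix~\ref{app}.

\subsection{A Pr\'ekopa--Leindler inequality on the lattice}
In the following inequality all three sums run over the lattice, while the displacement $u$ is real.

\begin{lemma}\label{pl1}
Let $A$ and $B$ be mixtures, let $\rho$ be a one-dimensional window, and set
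\begin{equation*}
H(n)=\sup_{u\in\R}\sqrt{A(n+u)B(n-u)}\;e^{-Lu^2/2}.
\end{equation*}
Then $\sqrt{\rho(A)\rho(B)}\le e^\delta\rho(H)$.
\end{lemma}
\begin{IEEEproof}
By monotone convergence, we may assume that $A$ and $B$ are nonempty finite sums. They then grow at most exponentially, and so does $H$. Put $a=\log A$, $b=\log B$ and $w(x)=1+Lx^2$. We refer to the convexity in Lemma~\ref{gauss}(ii) as semiconvexity. The constants $C,c$ below do not depend on $c_0$, and we take $c_0$ small in terms of them.

\emph{Step 1: reduction to slowly varying functions.}
The inequality is unchanged if $A$, $B$ or $\rho$ is multiplied by a constant. It is also unchanged if $A$ and $B$ are multiplied by $e^{\lambda x}$ and $\rho$ by $e^{-\lambda x}$. We use this to move the centre of $\rho$ to a real maximizer of $\rho B$, and we translate that point to $0$. Thus we may take $\rho$ as in Lemma~\ref{gauss}(i), with $b(0)=b'(0)=0$ and $\rho(H)=1$. Semiconvexity and maximality give
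\begin{equation}\label{bbound}
-Ly^2/2\le b(y)\le y^2/2s^2.
\end{equation}
If $\rho(A)\rho(B)\le1$ we are done, so suppose otherwise.

Since $\rho(|x|\le2s)\ge\frac12$, there is a lattice point $n_0$ with $|n_0|\le2s$ and $H(n_0)\le2$. Hence
\begin{equation}\label{pair}
a(x)+b(2n_0-x)\le\log4+L(x-n_0)^2\qquad\text{for all }x\in\R.
\end{equation}
Together with (\ref{bbound}) and $s\le\sigma$, this gives $a\le Cw$. Let $t=-a(0)$. Semiconvexity at the triples $(-x,0,x)$ and $(0,x,2x)$ yields
\begin{equation*}
-2t-Cw\le a\le-t/2+Cw.
\end{equation*}
The lower bound and (\ref{pair}) give $b\le2t+Cw$. Averaging this bound and (\ref{bbound}) with weights $\frac18$ and $\frac78$, we obtain $b(y)\le t/4+Cw(y)+7y^2/16s^2$. By Lemma~\ref{gauss}(i),
\begin{equation*}
1<\rho(A)\rho(B)\le Ce^{-t/2}e^{t/4},
\end{equation*}
so $t\le C$. Therefore $|a|,|b|\le Cw$, and $\rho(A),\rho(B)\in[c,C]$. We now rescale $A$ and $B$ so that $\rho(A)=\rho(B)=1$. Semiconvexity gives $a(x\pm\sigma)\ge a(x)\pm\sigma a'(x)-\frac12$, and likewise for $b$. We conclude that
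\begin{equation}\label{tame}
|a|,\ |b|,\ \sigma|a'|,\ \sigma|b'|\le Cw.
\end{equation}
It remains to prove that $\rho(H)\ge e^{-\delta}$ in this normalization.

\emph{Step 2: the gain from displacement.}
By semiconvexity,
\begin{equation*}
H\ge\sqrt{AB}\,\sup_ue^{u(a'-b')/2-Lu^2}\ge\sqrt{AB}\left(1+\frac{\sigma^2}{16}(a'-b')^2\right).
\end{equation*}
Let $D=A-B$. We have $\sqrt{AB}=\frac12(A+B)-\frac12(\sqrt A-\sqrt B)^2$ and $D'=A(a'-b')+b'D$. It follows that
\begin{equation}\label{gain}
H\ge\frac{A+B}{2}+c\sigma^2D'^2-CD^2-(x/\sigma)^{2k}e^{Cw}.
\end{equation}
Indeed, for $|x|\le\sigma$, (\ref{tame}) gives $A,B\in[c,C]$ and $|b'|\le C/\sigma$, so (\ref{gain}) holds even without its last term. For $|x|>\sigma$, (\ref{tame}) makes the right side negative if $C$ is large enough.

\emph{Step 3: polynomial approximation.}
Let $p$ be the Taylor polynomial of $D$ at $0$ of degree $k-1$. By Lemma~\ref{gauss}(ii) and (\ref{tame}),
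\begin{equation*}
|D-p|\le(2/\sigma)^k|x|^ke^{Cw},\qquad|D'-p'|\le k(2/\sigma)^k|x|^{k-1}e^{Cw}.
\end{equation*}
Since $x^{2j}\le j!\,(8s^2)^je^{x^2/8s^2}$, we have $\rho(x^{2j}e^{Cw})\le C(8ks^2)^j$ for $j\le k$. Thus each of $\rho((D-p)^2)$, $s^2\rho((D'-p')^2)$ and $\rho((x/\sigma)^{2k}e^{Cw})$ is at most $\xi=(CkN/\sigma^2)^k$. As $\rho(D)=0$, Lemma~\ref{gauss}(i) gives
\begin{equation*}
\rho(D^2)\le2\Var_\rho(p)+2\xi\le8s^2\rho(p'^2)+2\xi\le16s^2\rho(D'^2)+18\xi.
\end{equation*}
Summing (\ref{gain}) against $\rho$, we find
\begin{equation*}
\rho(H)\ge1+(c\sigma^2-Cs^2)\rho(D'^2)-C\xi.
\end{equation*}
For small $c_0$, the middle term is nonnegative and $C\xi\le\frac12$. Hence $\rho(H)\ge e^{-2C\xi}\ge e^{-\delta}$ for a suitable $C_0$.
\end{IEEEproof}

Mixtures are closed under summation, so the inequality tensorizes.

\begin{prop}\label{pl}
Let $\varphi_1,\varphi_2:\R^j\to\R$ be bounded below and admissible in each variable separately. Then, for every window $\rho$,
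\begin{equation*}
\sqrt{\rho(e^{-\varphi_1})\rho(e^{-\varphi_2})}\le e^{j\delta}\sum_{z\in\Z^j}\rho(z)\sup_{u\in\R^j}e^{-\frac12\left(\varphi_1(z+u)+\varphi_2(z-u)+L\norm{u}^2\right)}.
\end{equation*}
\end{prop}
\begin{IEEEproof}
We use induction on $j$, the case $j=0$ being trivial. Apply Lemma~\ref{pl1} to the mixtures $A(t)=\sum_{w\in\Z^{j-1}}\rho(w)e^{-\varphi_1(w,t)}$ and $B(t)=\sum_{w\in\Z^{j-1}}\rho(w)e^{-\varphi_2(w,t)}$. For each $n$ and $t$, bound $\sqrt{A(n+t)B(n-t)}$ by the induction hypothesis. Finally, move the supremum over $t$ inside the sum over $w$.
\end{IEEEproof}

From now on, $\varphi\in\cF_k(\sigma,m)$. For $0\le j\le d$ and $y\in\R^{d-j}$, let $W_j(y)=\sum_{w\in\Z^j}\rho(w)e^{-\varphi(w,y)}$. Proposition~\ref{pl}, applied to $\varphi(\cdot,y\pm v)$, and the convexity of $\varphi$ give
\begin{equation}\label{prekopa}
\sqrt{W_j(y+v)W_j(y-v)}\le e^{d\delta}\,W_j(y).
\end{equation}

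\subsection{Isoperimetry inside a window}
Fix a window $\rho$, scaled so that $\nu(z)=\rho(z)e^{-\varphi(z)}$ is a probability distribution on $\Z^d$. We first prove an isoperimetric inequality that is effective for large sets. The idea is that a set with small boundary nearly ignores each single coordinate, so Lemma~\ref{pl1} nearly applies to its indicator.

\begin{prop}\label{weak}
For every $S\subseteq\Z^d$, we have $\big(\nu(S)\nu(S^c)\big)^2\le768\,sd^3e^{6d\delta}\,\partial_\nu(S)$.
\end{prop}
\begin{IEEEproof}
For $F,G:\Z^d\to[0,1]$, $0\le j\le d$, $z\in\Z^{d-j}$ and $u\in\R^{d-j}$, define
\begin{align*}
F_j(z,u)&=\sum_{w\in\Z^j}\rho(w)F(w,z)e^{-\varphi(w,z+u)},\\
\Psi_j(F,G)&=\sum_{z\in\Z^{d-j}}\rho(z)\sup_u\sqrt{F_j(z,u)G_j(z,-u)}\;e^{-L\norm{u}^2/2}.
\end{align*}
Only the argument of $\varphi$ is displaced. The functional $\Psi_j$ is symmetric, and it is monotone and subadditive in each argument. Also $\Psi_d(F,G)=\sqrt{\nu(F)\nu(G)}$, and $\Psi_0(F,G)=0$ if $FG=0$. We need two further properties.

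First, if $F$ and $G$ do not depend on coordinate $j$, then
\begin{equation}\label{step}
\Psi_j(F,G)\le e^\delta\,\Psi_{j-1}(F,G).
\end{equation}
To see this, fix $z$ and $u$, and consider the mixture
\begin{equation*}
A(t)=\sum_{w\in\Z^{j-1}}\rho(w)F(w,0,z)e^{-\varphi(w,t,z+u)}.
\end{equation*}
It satisfies $\rho_j(A)=F_j(z,u)$ and $A(n+t)=F_{j-1}((n,z),(t,u))$ for $n\in\Z$. Define $B$ in the same way from $G$ and $-u$. Apply Lemma~\ref{pl1}, move the supremum over $u$ inside the sum over $n$, and sum over $z$.

Second, every $D:\Z^d\to[0,1]$ satisfies
\begin{equation}\label{small}
\Psi_j(D,1)\le e^{d\delta/2}\,\nu(D)^{1/4}.
\end{equation}
Indeed,
\begin{align*}
D_j(z,u)W_j(z-u)&\stackrel{(a)}\le e^{L\norm{u}^2}\sqrt{D_j(z,0)W_j(z+2u)}\,\sqrt{W_j(z)W_j(z-2u)}\\
&\stackrel{(b)}\le e^{L\norm{u}^2+d\delta}\,D_j(z,0)^{1/2}\,W_j(z)^{3/2}.
\end{align*}
Step $(a)$ uses $\varphi(w,z)+\varphi(w,z\pm2u)\le2\varphi(w,z\pm u)+L\norm{u}^2$, the Cauchy--Schwarz inequality, and $D\le1$. Step $(b)$ is (\ref{prekopa}). Taking square roots and applying H\"older's inequality to the sum over $z$ proves (\ref{small}).

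Now take $F=1_S$ and $G=1-F$. Let $S^{(j)}$ be the union of those lattice lines in direction $j$ on which a chosen mode of $\nu$ belongs to $S$. Put $\tilde F=1_{S^{(j)}}$, $\tilde G=1-\tilde F$ and $D^{(j)}=|F-\tilde F|$. On each line in direction $j$, the support of $D^{(j)}$ omits the chosen mode and has the same cut edges as $S$. By Lemma~\ref{elem}(ii), $\sum_j\nu(D^{(j)})\le3s\,\partial_\nu(S)$. Using subadditivity before and after (\ref{step}), we get
\begin{align*}
\Psi_j(F,G)&\le\Psi_j(\tilde F,\tilde G)+2\Psi_j(D^{(j)},1)\\
&\le e^\delta\,\Psi_{j-1}(F,G)+2e^\delta\,\Psi_{j-1}(D^{(j)},1)+2\Psi_j(D^{(j)},1).
\end{align*}
We iterate this from $\Psi_0(F,G)=0$ and apply (\ref{small}):
\begin{equation*}
\sqrt{\nu(S)\nu(S^c)}\le4e^{3d\delta/2}\sum_j\nu(D^{(j)})^{1/4}\le4e^{3d\delta/2}d^{3/4}\big(3s\,\partial_\nu(S)\big)^{1/4}.
\end{equation*}
The fourth power of this inequality is the claim.
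\end{IEEEproof}

Fixing a coordinate preserves the class $\cF_k(\sigma,m)$. This allows us to remove the square.

\begin{prop}\label{strong}
For every $S\subseteq\Z^d$, we have $\nu(S)\wedge\nu(S^c)\le Cs^2d^4e^{12d\delta}\,\partial_\nu(S)$.
\end{prop}
\begin{IEEEproof}
Let $K_d$ be the best constant in dimension $d$, over all $\varphi$, $\rho$ and $S$. Lemma~\ref{elem}(ii) gives $K_1\le3s$. It suffices to show that $K_d\le K_{d-1}+Cs^2d^3e^{12d\delta}$.

Write $W=W_{d-1}$. The last coordinate has law $p(n)=\rho_d(n)W(n)$. Let $\nu_n$ be the conditional law of the other coordinates, and let $S_n$ be the corresponding slice of $S$. By (\ref{prekopa}) and Lemma~\ref{elem}(i), there is a sequence $q$ as in Lemma~\ref{elem}(ii) with $p\le q\le e^{2d\delta}p$. After replacing $S$ by $S^c$ if necessary, the set $T=\{n:\nu_n(S_n)>\frac12\}$ omits a mode of $q$. Hence
\begin{equation}\label{split}
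\nu(S)\le p(T)+\sum_{n\notin T}p(n)\nu_n(S_n)\le3se^{2d\delta}\,\partial_p(T)+K_{d-1}\,\partial_\nu(S).
\end{equation}

Consider neighbours $n\notin T$ and $n'\in T$. The upper bound on the Hessian and (\ref{prekopa}) give
\begin{equation*}
\sum_w\sqrt{\nu_n(w)\nu_{n'}(w)}\ge e^{-L/8}\,\frac{W((n+n')/2)}{\sqrt{W(n)W(n')}}\ge e^{-1/8-d\delta}.
\end{equation*}
By the Cauchy--Schwarz inequality, $\sum_w\nu_n(w)\wedge\nu_{n'}(w)$ is at least half the square of this quantity. It is therefore at least $3\omega$, where $\omega=e^{-2d\delta}/9$. So one of the following holds:
\begin{equation*}
\nu_n(S_n)\ge\omega,\qquad\nu_{n'}(S_{n'}^c)\ge\omega,\qquad\sum_{w\in S_{n'}\setminus S_n}\nu_n(w)\wedge\nu_{n'}(w)\ge\omega.
\end{equation*}
In the first two cases the probability shown is also at most $\frac12$, and we apply Proposition~\ref{weak} to that slice. In the third case, each $w$ in the sum gives a cut edge between the two slices. In every case, the cut edges of $S$ within $\{z:z_d\in\{n,n'\}\}$ have total weight at least
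\begin{equation*}
c\,s^{-1}d^{-3}e^{-10d\delta}\,\big(p(n)\wedge p(n')\big).
\end{equation*}
An edge is counted for at most two pairs $\{n,n'\}$. Thus $\partial_p(T)\le Csd^3e^{10d\delta}\partial_\nu(S)$, and (\ref{split}) completes the induction.
\end{IEEEproof}

\subsection{Convergence analysis of Algorithm~\ref{alg}}
Let $Z\sim P$, and let $X$ be obtained from $Z$ by adding an independent $\mathcal N(0,s^2I)$ vector. The law $\mu$ of $X$ has density proportional to $e^{-U}$, where
\begin{equation*}
U(x)=-\log\Omega(x,0),\qquad\Omega(x,v)=\sum_{z\in\Z^d}e^{-\norm{z-x}^2/2s^2-\varphi(z+v)}.
\end{equation*}
Set $\Delta=d\delta+2d\,(\eta\wedge\eta^2/m)$.

\begin{prop}\label{global}
Every bounded $C^1$ function $M$ with bounded gradient satisfies
\begin{equation*}
\Var_\mu(M)\le24\,m^{-1}e^{2\Delta}\,\mu(\norm{\nabla M}^2).
\end{equation*}
\end{prop}
\begin{IEEEproof}
\emph{Approximate convexity of $U$.}
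Since $m\le L$,
\begin{equation*}
\varphi(z+u+v)+\varphi(z-u-v)+L\norm{u}^2\ge2\varphi(z)+m\norm{u+v}^2+m\norm{u}^2\ge2\varphi(z)+\tfrac m2\norm{v}^2.
\end{equation*}
Proposition~\ref{pl}, applied to $\varphi(\cdot\pm v)$, therefore gives
\begin{equation*}
\Omega(x,v)\,\Omega(x,-v)\le e^{2d\delta-m\norm{v}^2/2}\,\Omega(x,0)^2.
\end{equation*}
The numbers $\Omega(x,v)$ and $\Omega(x+v,0)$ are the sums of the same function, $y\mapsto e^{-\norm{y-x-v}^2/2s^2-\varphi(y)}$, over $\Z^d+v$ and over $\Z^d$. Shift one coordinate at a time, and use Lemma~\ref{gauss}(iii) and periodicity on each line. This gives
\begin{equation*}
|\log\Omega(x,v)+U(x+v)|\le\eta\sum_i(|v_i|\wedge1).
\end{equation*}
For real $t$ we have $2\eta(|t|\wedge1)-mt^2/4\le4(\eta\wedge\eta^2/m)$. Combining these estimates,
\begin{equation}\label{midconvex}
U(x+v)+U(x-v)-2U(x)\ge\tfrac m4\norm{v}^2-2\Delta.
\end{equation}
By Lemma~\ref{elem}(i), the restriction of $U$ to any line is the sum of an $(m/4)$-strongly convex function and a function with values in $[0,2\Delta]$.

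\emph{Localization.}
Put $J=4e^{2\Delta}/m$, let $t_0$ be a median of $M$, and let $g=M-t$ for some $t>t_0$. Suppose that $\mu(g_+^2)>3J\mu(\norm{\nabla M}^2)$. Apply Theorem~\ref{loc} to
\begin{equation*}
\big(1_{\{g<0\}}-\tfrac13\big)e^{-U}\qquad\text{and}\qquad\big(g_+^2-3J\norm{\nabla M}^2\big)e^{-U}.
\end{equation*}
We obtain a probability measure $\mu'\propto\ell^{d-1}e^{-U}$ on a segment, with $\mu'(g<0)>\frac13$ and $\mu'(g_+^2)>3J\mu'(\norm{\nabla M}^2)$. These two inequalities rule out a degenerate segment. The first, with the Cauchy--Schwarz inequality, gives $\mu'(g_+^2)\le3\Var_{\mu'}(g_+)$. By Theorem~\ref{bl} this is at most $3J\mu'(\norm{\nabla M}^2)$, a contradiction.

Letting $t\downarrow t_0$ and repeating the argument for $-M$, we get $\mu((M-t_0)^2)\le6J\mu(\norm{\nabla M}^2)$.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem~\ref{main}]
Let $\nu_x$ be the law of $Z$ given $X=x$, and put $M(x)=\nu_x(S)$. Each $\nu_x$ is covered by Proposition~\ref{strong}. Since $P=\int\nu_x\,\mu(dx)$ and edge weights are concave in the measure,
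\begin{equation}\label{avg}
\mu\big(M(1-M)\big)\le Cs^2d^4e^{12d\delta}\int\partial_{\nu_x}(S)\,\mu(dx)\le Cs^2d^4e^{12d\delta}\,\partial_P(S).
\end{equation}

Next we bound $\nabla M$. The function $\varphi+\norm{\cdot-x}^2/2s^2$ has Hessian between $s^{-2}I$ and $2s^{-2}I$. If $y$ is its minimizer, then comparison of sums with integrals gives
\begin{equation*}
\nu_x\big(e^{\norm{z-y}^2/4s^2}\big)\le\frac{\sum_ze^{-\norm{z-y}^2/4s^2}}{\sum_ze^{-\norm{z-y}^2/s^2}}\le\left(\frac{2s\sqrt\pi+1}{s\sqrt\pi-1}\right)^d\le4^d.
\end{equation*}
By Jensen's inequality, $\nu_x(\norm{z-y}^2)\le Cs^2d$. Since $\nabla M(x)=s^{-2}\operatorname{Cov}_{\nu_x}(1_S,z)$, it follows that $\norm{\nabla M}^2\le Cds^{-2}M(1-M)$. Therefore
\begin{align*}
P(S)P(S^c)&=\mu\big(M(1-M)\big)+\Var_\mu(M)\\
&\stackrel{(a)}\le\left(1+\frac{Cde^{2\Delta}}{ms^2}\right)\mu\big(M(1-M)\big)\stackrel{(b)}\le Cd^5m^{-1}e^{14\Delta}\,\partial_P(S),
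\end{align*}
where $(a)$ is Proposition~\ref{global}, and $(b)$ uses (\ref{avg}) and $ms^2\le1$.

It remains to choose the parameters. For finite $k$, take $N=\lceil k\log\sigma\rceil$. When $\sigma\ge\sigma_k$, the conditions (\ref{params}) hold and $\eta\le C_k\sigma^{-k}$. Moreover,
\begin{equation*}
\delta\le C_k(\log\sigma)^k\sigma^{-2k}\le C_k\sigma^{2-2k}\le C_k\,\cE_k/d,
\end{equation*}
because $k\ge2$ and $m\le\sigma^{-2}$. Hence $\Delta\le C_k\cE_k$.

For the analytic class, use the finite order $k'=\lfloor c_*\sigma\rfloor$ and $N=2k'$. If $c_*$ is small enough and $\sigma\ge2/c_*$, then (\ref{params}) holds, $\delta\le e^{-k'}$ and $\eta\le64e^{-k'}$. Hence $\Delta\le C\cE_\infty$. This proves (\ref{iso}).

Finally, Algorithm~\ref{alg} has $P(z)Q(z,z')=(P(z)\wedge P(z'))/4d$ for neighbours $z,z'$. It is thus reversible, and $\Phi\ge c\,md^{-6}e^{-C_k\cE_k}$. Theorem~\ref{cheeger} gives (\ref{mix}).
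\end{IEEEproof}

\section{Lower Bounds}\label{lower}
The hard instances come from functions that behave on $\Z^d$ like the absolute value of a long sum, but whose derivatives on $\R^d$ are bounded independently of $d$. Call a smooth function $\theta:\R\to\R$ a \emph{staircase} if
\begin{equation*}
|\theta'(t)|\le8|\sin\pi t|,\qquad|\theta^{(j)}(t)|\le8^j\quad(j\ge2).
\end{equation*}
For example, $\sin^2\pi t$ meets these conditions.

\begin{lemma}\label{extend}
Let $2\le k\le\infty$ and $K,\varrho\ge1$. Suppose that $\Gamma(y,r)$ is smooth for $r>0$, and that
\begin{equation}\label{gamma}
|\partial^\alpha\Gamma(y,r)|\le\alpha!\,K^{|\alpha|}r^{1-|\alpha|}\qquad\text{for all multi-indices with }1\le|\alpha|\le k.
\end{equation}
Let $Y(x)=y_0+\sum_i\theta_i(x_i)$, where the $\theta_i$ are staircases. Let $R(x)=R_0+\sum_i\sin^2\pi x_i$, where $R_0\ge16K^2e^{16\varrho}$. Then $h=\Gamma(Y,R)$ satisfies
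\begin{equation*}
|\partial_u^jh|\le R_0\,j!\,\varrho^{-j}\qquad\text{for all unit vectors }u\text{ and }2\le j\le k.
\end{equation*}
\end{lemma}
\begin{IEEEproof}
Fix $x$ and write $R=R(x)$. By the Cauchy--Schwarz inequality, $|\partial_uY|\le8\sqrt R$. For $j\ge2$, we have $|\partial_u^jY|\le8^j\sum_i|u_i|^j\le8^j$. The same bounds hold for the derivatives of $R$. So the Taylor coefficients of $Y(x+tu)-Y(x)$ and $R(x+tu)-R(x)$ are dominated by those of
\begin{equation*}
q(t)=8\sqrt R\,t+(e^{8t}-1-8t).
\end{equation*}
There are at most $2^i$ multi-indices of order $i$. Hence the Taylor coefficients of $h(x+tu)-h(x)$, up to order $k$, are dominated by those of $R\sum_{i\ge1}(2Kq(t)/R)^i$. Remove the linear term of this series and set $t=\varrho$. Since $q(\varrho)\le\sqrt R\,e^{8\varrho}$, we have $2Kq(\varrho)/R\le\frac12$. The resulting value is at most
\begin{equation*}
2Ke^{8\varrho}+2R\big(2Kq(\varrho)/R\big)^2\le10K^2e^{16\varrho}\le R_0.
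\end{equation*}
Thus the coefficient of $t^j$ is at most $R_0\varrho^{-j}$ for $j\ge2$.
\end{IEEEproof}

For $0<\omega\le1$, put $\varphi_0(x)=\omega^2\norm{x}^2/2$. Let $P_0$ and $\pi_0$ be its lattice and continuous distributions. A coordinate of $Z\sim P_0$ is symmetric and satisfies
\begin{equation}\label{spread}
\omega^2\,\E Z_1^2\ge\E\sin^2(\omega Z_1)\ge c_1
\end{equation}
for an absolute constant $c_1\in(0,1)$. Indeed, at least $1/(2\omega)$ integers $n$ have $\omega n\in[1,2]$, and the normalizing sum is at most $4/\omega$.

\subsection{Query complexity}
A \emph{query} returns either the value and all existing derivatives of $\varphi$ at a chosen point of $\R^d$, or an independent exact sample from $\pi$. The second kind of query is the ideal subroutine assumed in \cite{GK}. Algorithms may be randomized and adaptive, and their computation is unrestricted.

\begin{theorem}\label{query}
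Let $2\le k<\infty$, $\sigma\ge1$ and $0<m\le\frac12\sigma^{-2}$. Suppose that an algorithm makes at most $q$ queries, and that its output is within total variation distance $\frac12$ of $P$ for every $\varphi\in\cF_k(\sigma,m)$ with minimizer $0$. Then
\begin{equation*}
q\ge\tfrac14e^{c_k\cE_k}-2.
\end{equation*}
\end{theorem}
\begin{IEEEproof}
If $m<\frac12\sigma^{-k}$, raising $m$ to this value shrinks the class and leaves $\cE_k$ unchanged. So assume $m\ge\frac12\sigma^{-k}$, and put $\omega^2=3m/2$.

\emph{The instances.}
Fix a smooth convex function $\chi$ with $\chi(t)=0$ for $t\le1$ and $\chi(t)=t-2$ for $t\ge3$. Then $(t-2)_+\le\chi(t)\le t_+$. Let $\Gamma(y,r)=r\chi(y/r)$. Its first derivatives are bounded. Its derivatives of order $i\ge2$ are homogeneous of degree $1-i$ and vanish unless $1\le y/r\le3$. So (\ref{gamma}) holds with some $K$ depending only on $k$. Set
\begin{equation*}
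\varrho=1,\quad R_0=16K^2e^{16},\quad\beta=\frac{\sigma^{-k}}{80R_0},\quad J=\frac{\beta^2d}{\omega^2},\quad T=\frac{c_1J}{8\beta}.
\end{equation*}
Then $J\ge c_k\cE_k$ and $\beta/\omega^2\le1/60$. The odd function
\begin{equation*}
\theta(t)=\frac{\sin\omega t}{\omega}-\frac{\cos\omega t\,\sin2\pi t}{2\pi}
\end{equation*}
has derivative $2\cos\omega t\,\sin^2\pi t+\frac{\omega}{2\pi}\sin\omega t\,\sin2\pi t$. It is a staircase, and $|\theta|\le2/\omega$. For $a\in\{\pm1\}^d$, define
\begin{equation*}
Y_a(x)=\sum_ia_i\theta(x_i),\qquad h_a=\Gamma(Y_a-T,R),\qquad\varphi_a=\varphi_0-\beta h_a.
\end{equation*}
By Lemma~\ref{extend}, $|\partial_u^j(\beta h_a)|\le j!\,\sigma^{-k}/80$ for $2\le j\le k$. For $j=2$ this is at most $m/2$. Hence $\varphi_a\in\cF_k(\sigma,m)$. On the open set $\{Y_a<T\}$, which contains $0$, we have $\varphi_a=\varphi_0$. In particular, $0$ is the minimizer of $\varphi_a$. Let $P_a$ and $\pi_a$ be the distributions of $\varphi_a$.

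\emph{The lattice distribution moves.}
Let $Z\sim P_0$. Since $h_a\ge Y_a-T-2R_0$ on $\Z^d$, (\ref{spread}) gives
\begin{equation*}
\E e^{\beta h_a(Z)}\ge e^{-\beta T-1}\big(\E\cosh\beta\theta(Z_1)\big)^d\ge e^{-\beta T-1}\left(1+\frac{c_1\beta^2}{2\omega^2}\right)^d\ge e^{c_1J/8-1}.
\end{equation*}
As $h_a$ vanishes on $\{Y_a<T\}$, we get
\begin{equation}\label{moves}
P_a(Y_a<T)\le e^{1-c_1J/8}.
\end{equation}

\emph{The continuous distribution barely moves.}
Wherever $h_a>0$, we have $Y_a>R$, and so $h_a\le Y_a\le2Y_a-R$. Let $X\sim\pi_0$. The independent variables $2a_i\theta(X_i)-\sin^2\pi X_i$ are bounded in absolute value by $5/\omega$. Their mean is $-\frac12(1-e^{-2\pi^2/\omega^2})\le-0.49$. Since $h_a\ge0$, Hoeffding's lemma gives
\begin{equation}\label{stays}
\norm{\pi_a-\pi_0}_{TV}\le\E\big(e^{\beta h_a(X)}-1\big)\le\E e^{\beta(2Y_a-R)(X)}\le e^{-0.49\beta d+25J/2}\le e^{-J}.
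\end{equation}

\emph{The vector $a$ remains hidden.}
Choose $a$ uniformly at random. For each fixed $x$, Hoeffding's inequality gives
\begin{equation*}
\Pr\big(Y_a(x)\ge T\big)\le e^{-T^2\omega^2/8d}=e^{-c_2J},\qquad c_2=c_1^2/512.
\end{equation*}
Run the algorithm on $\varphi_0$. Its query points and its output are independent of $a$. Except with probability $(q+1)e^{-c_2J}$, all of them lie in $\{Y_a<T\}$. Couple this run with a run on $\varphi_a$, using the same internal randomness and optimal couplings of the continuous samples. By (\ref{stays}), the samples all agree except with probability $qe^{-J}$. Outside these two exceptional events the runs coincide, and the output on $\varphi_a$ lies in $\{Y_a<T\}$. By (\ref{moves}) and the accuracy assumption, this happens with probability at most $\frac12+e^{1-c_1J/8}$. Hence $\frac12\le(2q+4)e^{-c_2J}$.
\end{IEEEproof}

\subsection{Explicit potentials}
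The derivatives of an analytic function at one point determine it, so Theorem~\ref{query} has no analogue for $k=\infty$. Computational hardness covers this case. It also shows that a formula for $\varphi$ does not improve the exponent when $k$ is finite.

\begin{theorem}\label{np}
Fix $2\le k\le\infty$ and $\alpha>0$. Let $\sigma=\sigma(d)$ be a positive integer, computable in time polynomial in $d$, such that for large $d$,
\begin{equation*}
\sigma\le d^{\frac1{2k-2}-\alpha}\quad\text{if }k<\infty,\qquad\sigma\le\tfrac1{33}\log d\quad\text{if }k=\infty.
\end{equation*}
Unless $\mathrm{NP}=\mathrm{RP}$, no polynomial-time algorithm samples within total variation distance $\frac12$ of $P$ for all potentials in $\cF_k(\sigma,\frac12\sigma^{-2})$ of the explicit form (\ref{explicit}) below.
\end{theorem}
\begin{IEEEproof}
We reduce from the maximum cut problem, which is NP-hard \cite{GJS}. Given a graph on $n$ vertices, orient its edges, and give each edge its own block of $b=\lfloor d/n^2\rfloor$ coordinates. Set $w_{vi}=1$ if coordinate $i$ belongs to an edge leaving $v$, $w_{vi}=-1$ if it belongs to an edge entering $v$, and $w_{vi}=0$ otherwise. The function $\theta(t)=t-\frac1{2\pi}\sin2\pi t$ is a staircase that fixes every integer. With $\omega^2=\frac34\sigma^{-2}$, define
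\begin{equation}\label{explicit}
\varphi(x)=\varphi_0(x)-\beta\sum_v\sqrt{Y_v(x)^2+R(x)^2},\qquad Y_v(x)=\sum_iw_{vi}\theta(x_i).
\end{equation}
The function $\Gamma(y,r)=\sqrt{y^2+r^2}$ extends holomorphically to the polydisc of radius $\Gamma(y,r)/4$ about $(y,r)$, where it is bounded by $2\Gamma(y,r)$. Cauchy's estimates give (\ref{gamma}) for all orders, with $K=8$. Choose
\begin{equation*}
\varrho=1,\ \ \beta=\frac{\sigma^{-k}}{8nR_0}\quad\text{if }k<\infty;\qquad\varrho=\sigma,\ \ \beta=\frac1{8nR_0}\quad\text{if }k=\infty,
\end{equation*}
where $R_0$ is an integer between $16K^2e^{16\varrho}$ and twice that number. By Lemma~\ref{extend}, $|\partial_u^j(\varphi-\varphi_0)|\le\frac18j!\,\sigma^{-j}$ for $2\le j\le k$. Hence $\varphi\in\cF_k(\sigma,\frac12\sigma^{-2})$.

On $\Z^d$ we have $R=R_0$, so
\begin{equation}\label{sandwich}
\beta\sum_v|Y_v|\le\varphi_0-\varphi\le\beta\sum_v|Y_v|+\tfrac18.
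\end{equation}
For $\tau\in\{\pm1\}^n$ and $Z\sim P_0$, independence of the coordinates gives
\begin{equation*}
\E\exp\Big(\beta\sum_v\tau_vY_v(Z)\Big)=e^{b\lambda\,\mathrm{cut}(\tau)},\qquad\lambda=\log\E e^{2\beta Z_1}\ge c_1\beta^2\sigma^2,
\end{equation*}
where the last bound follows from (\ref{spread}). Let $\tau(z)$ be the vector of signs of the numbers $Y_v(z)$, with the sign of $0$ taken to be $1$. Let $\mathrm{OPT}$ be the size of a maximum cut. By (\ref{sandwich}),
\begin{equation*}
P\big(\tau(z)=\tau\big)\le e^{1/8}\,e^{b\lambda(\mathrm{cut}(\tau)-\mathrm{OPT})}.
\end{equation*}
For $d\ge n^2$, the product $b\lambda$ is at least $c_kd\sigma^{2-2k}/n^4$ when $k<\infty$, and at least $c\,de^{-32\sigma}/n^4$ when $k=\infty$. So we can choose $d$ polynomial in $n$ with $b\lambda\ge n+2$. For $z\sim P$, the cut $\tau(z)$ then fails to be maximum with probability at most $e^{1/8}2^ne^{-n-2}<\frac14$. A sampler with error $\frac12$ would find a maximum cut with probability at least $\frac14$, which implies $\mathrm{NP}=\mathrm{RP}$.
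\end{IEEEproof}

\section{Discussion}\label{discussion}
If $m=\sigma^{-2}/\kappa$ and $k$ is finite, then $d\sigma^{2-2k}\le\cE_k\le\kappa d\sigma^{2-2k}$. Theorems~\ref{main}, \ref{query} and~\ref{np} therefore give the thresholds listed in the introduction.

\begin{corollary}
Fix $\kappa\ge2$, let $1\le\sigma=\sigma(d)\le d$, and consider sampling within total variation distance $\frac12$ for potentials in $\cF_k(\sigma,\sigma^{-2}/\kappa)$ with minimizer $0$.
\begin{itemize}
\item For finite $k$, a polynomial number of queries suffices if and only if $\sigma=\Omega\big((d/\log d)^{1/(2k-2)}\big)$.
\item For $k=\infty$, a polynomial number of steps of Algorithm~\ref{alg} suffices if $\sigma\ge c_*^{-1}\log d$. If $\sigma\le\lfloor\frac1{33}\log d\rfloor$, there is no polynomial-time algorithm unless $\mathrm{NP}=\mathrm{RP}$.
\end{itemize}
\end{corollary}

The potentials (\ref{explicit}) do have minimizer $0$, since $\nabla Y_v$ and $\nabla R$ vanish on the lattice. For the last claim with a smaller $\sigma$, apply the construction with $\sigma$ itself, rounding its coefficients to rationals; integrality of $\sigma$ served only to make the input finite.

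The case $k=2$ shows that the exponent $dL$ in the bound of George and Kashyap \cite{GK} has the right order under their hypothesis. It cannot be improved by another algorithm, even for condition number $2$. One more derivative changes the picture. At $\sigma=d^{1/4}$ the factor $e^{dL/8}$ equals $e^{\sqrt d/8}$, whereas Algorithm~\ref{alg} is polynomial. Their suggestion of coordinate-wise updates thus leads to the optimal order of the exponent for every finite $k$.

The results have three limitations. The polynomial factor in (\ref{mix}) is large, and we have not tried to optimize it. The constants in the upper and lower exponents do not match. Finally, convexity is essential to the upper bound, so the heavy-tailed distribution used for perfect security in \cite{VKT} is not covered.

\appendices
\section{Proof of Lemma~\ref{gauss}}\label{app}
Let $\gamma$ be the $\mathcal N(0,s^2)$ density, and let $\norm{\cdot}_\gamma$ be the norm of $L^2(\gamma)$. An unindexed sum runs over a fixed translate of $\Z$. For $n\ge1$ and $g\in C^n$ with $g,\ldots,g^{(n)}$ rapidly decaying, the Euler--Maclaurin formula gives
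\begin{equation}\label{em}
\Big|\sum g-\int g\Big|\le4(2\pi)^{-n}\int|g^{(n)}|.
\end{equation}
The scaled Hermite polynomials $h_j(x)=\mathrm{He}_j(x/s)$ are orthogonal in $L^2(\gamma)$. They satisfy $\norm{h_j}_\gamma^2=j!$ and $(\gamma h_j)'=-\gamma h_{j+1}/s$. So, if $\deg p\le N$, then $(\gamma p)^{(N)}=\gamma\tilde p$ with
\begin{equation*}
\norm{\tilde p}_\gamma\le s^{-N}(2N)^{N/2}\norm{p}_\gamma=2^{N/2}\norm{p}_\gamma.
\end{equation*}
Using (\ref{em}) with $n=N$, we obtain
\begin{equation}\label{quad}
\Big|\sum\gamma p-\int\gamma p\Big|\le4^{1-N}\norm{p}_\gamma\qquad(\deg p\le N).
\end{equation}

\emph{Part (i).}
Let $\deg p\le k\le N/2$. Gaussian hypercontractivity \cite[Ch.~5]{Janson} gives $\norm{p^2}_\gamma\le3^{\deg p}\norm{p}_\gamma^2$. Apply (\ref{quad}) to $p^2$ and to $1$. Since $N\ge4$, this yields
\begin{equation*}
\tfrac12\norm{p}_\gamma^2\le\rho(p^2)\le2\norm{p}_\gamma^2.
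\end{equation*}
In particular, $\rho(x^2)\le2s^2$. By the Gaussian Poincar\'e inequality,
\begin{equation*}
\Var_\rho(p)\le2\Var_\gamma(p)\le2s^2\norm{p'}_\gamma^2\le4s^2\rho(p'^2).
\end{equation*}
The exponential moment equals $\sum e^{-x^2/32s^2}/\sum e^{-x^2/2s^2}$. Each of these sums is within $1$ of the corresponding integral, so the ratio is bounded.

\emph{Part (ii).}
Each function $e^{-r_i(x)+Lx^2/2}$ is log-convex, and hence so is their sum. For the derivative bound, it suffices to treat one term $e^{-r}$. Up to order $k$, the Taylor coefficients of $t\mapsto e^{r(x)-r(x+t)}$ are dominated by those of $\exp\big(|r'(x)|t+\sum_{j\ge2}(t/\sigma)^j\big)$. Evaluating at $t=\sigma/2$ gives
\begin{equation*}
|(e^{-r})^{(k)}(x)|\le k!\,(2/\sigma)^k\,e^{1/2}\,e^{-r(x)+|r'(x)|\sigma/2}.
\end{equation*}
For one choice of sign, $r(x\pm\sigma/2)\le r(x)-|r'(x)|\sigma/2+\frac18$. The claim follows because $e^{5/8}<2$.

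\emph{Part (iii).}
Translate the maximizer of $\rho e^{-r}$ to $0$, and absorb the affine part of $r$ into $\rho$. Up to a constant factor, the summand becomes $\gamma E$, where $E=e^{-r}$ and $r(0)=r'(0)=0$. Then $1-Lx^2/2\le E\le1$, so $\sum\gamma E\ge\frac12$ by (\ref{quad}) and part (i). It suffices to show that $|\sum(\gamma E)'|\le\eta/2$.

By part (ii), $|E^{(k)}|\le M$, where $M=4\,k!\,(2/\sigma)^k$. Write $E=p+G$, where $p$ is the Taylor polynomial of degree $k-1$ at $0$. Then $|G^{(k-j)}(x)|\le M|x|^j/j!$ for $0\le j\le k$. By the Cauchy--Schwarz inequality,
\begin{equation*}
\int|\gamma^{(j)}(x)|\,|x|^j\,dx\le\sqrt{j!\,(2j-1)!!}\le2^{j/2}j!.
\end{equation*}
Leibniz's rule now gives $\int|(\gamma G)^{(k)}|\le(1+\sqrt2)^kM$. Applying (\ref{em}) to $(\gamma G)'$ with $n=k-1$, we get
\begin{equation*}
\Big|\sum(\gamma G)'\Big|\le4(2\pi)^{1-k}(1+\sqrt2)^kM\le4M.
\end{equation*}

Next, $(2k-1)!!\le k^k$ gives $\norm{G}_\gamma\le4(4kN/\sigma^2)^{k/2}\le1$, and so $\norm{p}_\gamma\le2$. The Hermite relations give $(\gamma p)'=\gamma p_1$, where $\deg p_1\le k$ and $\norm{p_1}_\gamma\le\sqrt k\,s^{-1}\norm{p}_\gamma\le2$. Since $\int\gamma p_1=0$, (\ref{quad}) gives $|\sum(\gamma p)'|\le8\cdot4^{-N}$. Altogether,
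\begin{equation*}
\Big|\sum(\gamma E)'\Big|\le4M+8\cdot4^{-N}\le\eta/2.
\end{equation*}
This completes the proof.\hfill\IEEEQED

\end{document}
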